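# Which time-to-collision gains prevent contact? An integral criterion and the rigidity of the inverse-square law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower adds the feedback $k(\tau)V$ to the optimal velocity model. Here $V$ is the relative velocity and $\tau$ is the collision time that the nominal model predicts from the known motion of the leader. We ask which gains $k$ keep the gap positive, for every Filippov solution and every leader with bounded acceleration and admissible speed. We treat decreasing gains that satisfy a regular-variation and monotonicity condition at zero. For horizons up to an explicit bound, which is never less than $\pi$, the gap stays positive if and only if one explicit integral diverges. Among the power laws $\beta\tau^{-p}$, only $p=2$ passes this test, so strengthening the singularity destroys collision avoidance. When the integral converges, a single smooth leader brings an open set of initial states to contact, at every horizon. For piecewise analytic leaders we obtain a second necessary and sufficient condition, valid at every horizon, which admits exactly the powers $p\ge2$. The main tool is a balance law that remains valid through the discontinuities of the collision time.

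**Key words.** time-to-collision, car-following dynamics, singular gain, barrier function, Osgood condition, Filippov solutions

**MSC codes.** 34A36, 34C29, 93C15, 76A30

## 1. Introduction and related work

Many car-following laws avoid collisions by damping the relative velocity with a gain that becomes singular as danger approaches [9]. Danger may be measured by the gap or by the time-to-collision (TTC) [11, 13]. Nick Zinat Matin, Yeo and Delle Monache [1] study a law of the second kind. Their follower computes the collision time $\tau$ of the optimal velocity model (OVM) [3] against a prescribed leader and applies the gain $\beta/\tau^2$. They prove that Filippov solutions exist and never reach the leader with positive closing speed. They leave open whether the gap can vanish with zero closing speed, which is the only obstruction to global existence. We study this question for a general gain, and thereby determine the role of the exponent $2$.

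**Singular gains.** For gains that depend on the gap, a stronger singularity is safer. In the Cucker–Smale model with weight $|x|^{-a}$, collisions are excluded exactly when $a\ge1$ [7]. Positive lower bounds for the gap in the OVM with a follow-the-leader term are proved in [10, 6]. The underlying fact is that $k(X)\dot X$ is a total derivative. Under steady braking $\tau$ is of order $\sqrt X$, so the analogy suggests that $\beta\tau^{-p}$ is safe exactly when $p\ge2$. We show that this is correct for piecewise analytic leaders and false for smooth ones.

**Barriers and oscillatory forcing.** Barrier functions are a standard route to safety [2], and collision times have been used to build them, for instance in [4]. There the controller is synthesized from the barrier. Here the controller is given and is discontinuous, and the barrier has to be found. We obtain it by integrating $1/k(\tau)$ over the relative velocity. Our counterexamples use a fast, small vibration that produces a slow drift, an idea familiar from vibrational control [14]. The integral test is of Osgood type [15]. An inverse-square dependence on TTC has also been observed in pedestrian data [12], but that law concerns an interaction energy and our results do not apply to it.

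### Contributions

Write $\psi=1/k$ and set
$$
\lambda(\theta)=\frac{\psi''(\theta)}{\psi'(\theta)}-\frac1\theta,\qquad
\Omega(\theta)=1+\frac{\psi(\theta)}{\theta^2}+\lambda(\theta)^+,\qquad
\mathcal I(k)=\int_0\frac{d\theta}{\theta\,\Omega(\theta)}.
\tag{1.1}
$$
Only convergence at $0$ matters in $\mathcal I(k)$. The following statements hold for gains that satisfy Assumption 2.2.

- **Collision avoidance.** Suppose that $\mathcal I(k)=\infty$ and that the horizon is at most the number $H_\alpha\ge\pi$ of (2.4). Then no solution reaches zero gap. This extends to platoons, before the terminal time, when each vehicle knows its predecessor's future motion.
- **Finite-time contact.** If $\mathcal I(k)<\infty$, then at every horizon one smooth leader brings every solution from an open set of initial states to contact. This applies to $\beta\tau^{-p}$ for all $p\ne2$, and also to $1/(\tau^2+\tau^{5/2})$.
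- **Piecewise analytic leaders.** At every horizon, contact is excluded for all such leaders if and only if $\int_0\theta k(\theta)\,d\theta=\infty$.

As in [1], the leader's motion is known exactly on the prediction interval.

## 2. A TTC feedback with a general gain

### 2.1. The model

Fix $\alpha>0$, a horizon $T_h>0$, the function $\mathcal V(x)=\tanh(x-2)+\tanh2$, and $v_{\max}\ge\sup\mathcal V$. Note that $\mathcal V(0)=0$ and $0<\mathcal V'\le1$.

A *leader* is a Lipschitz speed $v_L$ on $[0,T_h]$. It is *admissible* if $0\le v_L\le v_{\max}$. Its *forcing* is $f=\dot v_L+\alpha v_L$. The gap is $X$, the follower speed is $v$, and $V=v_L-v$. A state is *physical* if $X>0$ and $0\le v\le v_{\max}$.

The prediction from $(t,X,V)$ solves
$$
\Xi''+\alpha\Xi'+\alpha\mathcal V(\Xi)=f,\qquad \Xi(t)=X,\quad\Xi'(t)=V.
\tag{2.1}
$$
In terms of the predicted follower speed $\zeta$, this reads $\Xi'=v_L-\zeta$, $\zeta'=\alpha(\mathcal V(\Xi)-\zeta)$. That field is continuous in time and smooth in the state. Hence $\Xi(s)$ is a $C^1$ function of $(s,t,X,v)$.

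As in [1], define
$$
\tau=\inf\{s\in[t,T_h]:\ \Xi(s)=0,\ \Xi'(s)<0\}-t,\qquad\inf\varnothing=T_h.
\tag{2.2}
$$
The closed loop is
$$
\dot X=V,\qquad\dot v=\alpha(\mathcal V(X)-v)+k(\tau)V.
\tag{2.3}
$$
The model of [1] is $k(\tau)=\beta/\tau^2$. Set
$$
H_\alpha=\frac{\pi}{\sqrt{\alpha-\alpha^2/4}}\quad(\alpha<4),\qquad H_\alpha=\infty\quad(\alpha\ge4).
\tag{2.4}
$$

**Lemma 2.1 (Fundamental solutions).** *Let $c$ be continuous with values in $(0,1]$. Let $\phi_1,\phi_2$ solve $\phi''+\alpha\phi'+\alpha c\phi=0$ with data $(1,0)$ and $(0,1)$ at time $t$. For $H<H_\alpha$ there are $c_H,C_H>0$, independent of $c$, such that for $0<\theta\le H$, at time $t+\theta$,*
$$
\phi_2\ge c_H\theta,\qquad|\phi_2-\theta|\le C_H\theta^2,\qquad
\Bigl|\frac{\phi_1}{\phi_2}-\alpha-\frac1\theta\Bigr|\le C_H.
$$

*Proof.* The function $u=e^{\alpha\theta/2}\phi_2$ solves $u''+(\alpha c-\alpha^2/4)u=0$. Sturm comparison, as in [1, §3.9], gives $u\ge(H_\alpha/\pi)\sin(\pi\theta/H_\alpha)$ if $\alpha<4$, and $u\ge\theta$ if $\alpha\ge4$. The other two bounds follow from $\phi_1=1+O(\theta^2)$ and $\phi_2=\theta+O(\theta^2)$. ∎

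With $c=\mathcal V'(\Xi)$ we have $\partial_X\Xi=\phi_1$ and $\partial_v\Xi=-\phi_2$.

### 2.2. The gain

**Assumption 2.2.** The function $\psi=1/k$ belongs to $C^2(0,T_h]$, with $\psi'>0$ and $\psi(0+)=0$. The function $\lambda$ of (1.1) is monotone near $0$, and $\theta\lambda(\theta)\to p-2$ as $\theta\downarrow0$ for some $p>0$.

For $k=\beta\tau^{-p}$ we have $\lambda=(p-2)/\theta$. In general we write
$$
\rho(\theta)=\psi'(\theta)/\theta,\qquad\text{so that}\qquad\rho'=\lambda\rho .
$$
L'Hôpital's rule gives $\theta\psi'/\psi\to p$. Thus $\psi$ is regularly varying [5]: as $\theta\downarrow0$,
$$
\frac{\psi(c\theta)}{\psi(\theta)}\to c^p\quad(c>0),\qquad\frac{\log\psi(\theta)}{\log\theta}\to p.
\tag{2.5}
$$

**Lemma 2.3 (Two types of gain).** *Exactly one of the following holds.*

*(I) $\lambda$ is bounded above. Then $\mathcal I(k)=\infty$ if and only if $\int_0\theta k(\theta)\,d\theta=\infty$.*

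*(II) $\lambda(\theta)$ increases to $+\infty$ as $\theta\downarrow0$. Then $\rho$ is absolutely continuous on $[0,T_h]$ and $\psi\le C\theta^2$. Moreover $\mathcal I(k)=\infty$ if and only if $\int_0d\theta/(\theta\lambda)=\infty$.*

*In both cases $\Omega(\theta_2)\le C\,\Omega(\theta_1)$ for $\theta_1\le\theta_2$, and $\mathcal I(k)=\infty$ implies $p=2$.*

*Proof.* The alternative follows from the monotonicity of $\lambda$.

In case (I), $e^{-C\theta}\rho$ is nonincreasing. Hence $\psi/\theta^2=\int_0^1r\rho(r\theta)\,dr$ is nonincreasing up to a constant factor. In particular it is bounded below, so it is comparable to $\Omega$.

In case (II), $\rho$ is positive and increasing near $0$, so it is bounded and absolutely continuous. Then $\Omega$ is comparable to $\lambda$ near $0$.

Finally, if $p\ne2$, then $\Omega\ge\theta^{-\varepsilon}$ near $0$ for some $\varepsilon>0$, so $\mathcal I(k)<\infty$. ∎

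### 2.3. Solution concept

Solutions of (2.3) are understood in the sense of Filippov [8] on $\{t<T_h,\ X>0\}$. With the convention of (2.2), put
$$
\tau^-=\inf\{s\in[t,T_h]:\Xi(s)\le0\}-t,\qquad
\tau^+=\inf\{s\in[t,T_h]:\Xi(s)<0\}-t.
$$

**Lemma 2.4 (Filippov solutions).** *Solutions exist from every state with $X>0$. Each satisfies, for a measurable and locally bounded $\kappa$ and for a.e. $t$,*
$$
\dot X=V,\qquad\dot V=f-\alpha V-\alpha\mathcal V(X)-\kappa V,
\tag{2.6}
$$
$$
k(\tau^+)\le\kappa\le k(\tau^-).
\tag{2.7}
$$
*A non-extendable solution on $[t_0,t^*)$ has bounded $V$, and either $t^*=T_h$ or $X(t^*-)=0$. Behind an admissible leader, physical states remain physical.*

*Proof.* By continuity of the flow, $\tau^-$ is lower semicontinuous and $\tau^+$ is upper semicontinuous. Also $0<\tau^-\le\tau^+$ and $\tau^-\le\tau$.

If $\tau\ne\tau^-$, the prediction has a double zero at some $s<T_h$. For fixed $t$, such states lie on a Lipschitz curve parametrized by $s$. Thus $\tau=\tau^-$ for almost every state.

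The field is therefore measurable and locally bounded, and Filippov's existence and continuation theorems [8, §7] apply. Semicontinuity gives (2.7). Since $\frac d{dt}|V|\le|f|+\alpha|\mathcal V(X)|$, the function $V$ is bounded, which gives the alternative at $t^*$.

Finally, $\dot v=\alpha(\mathcal V(X)-v)+\kappa(v_L-v)$. For an admissible leader this is positive when $v<0$ and negative when $v>v_{\max}$. ∎

A solution has a *contact* at $t^*\le T_h$ if $X(t^*-)=0$, whatever the closing speed.

## 3. A balance law along the closed loop

In this section $(X,V)$ solves (2.6), with $X>0$ and any locally bounded $\kappa\ge0$, on an interval $J\subset[t_0,T')$. We assume that
$$
T'\le T_h,\qquad H:=T'-t_0<H_\alpha .
$$

### 3.1. Velocity margins

Let $t_0\le t<s<T'$. By Lemma 2.1 there is a unique initial follower speed $\nu(s;t,X)$ for which $\Xi(s)=0$, and $\nu$ is $C^1$. Along the solution, define
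$$
w_s(t)=\nu(s;t,X(t))-v(t).
$$
The mean value theorem gives
$$
\Xi(s)=\bar\phi_2\,w_s(t),
\tag{3.1}
$$
where $\Xi$ is the prediction from the current state and $\bar\phi_2$ obeys the bounds of Lemma 2.1. In particular $w_s=X/(s-t)+O(1)$ as $s\downarrow t$.

We can therefore set
$$
m(t,\theta)=\min_{t<s\le t+\theta}w_s(t),\qquad0<\theta<T'-t.
$$
Let $\hat\theta(t,\theta)\in(0,\theta]$ be the least value of $s-t$ at which the minimum is attained. By (3.1),
$$
m>0\iff\theta<\tau^-,\qquad m=0\ \text{ for }\tau^-<\theta<\tau^+ .
\tag{3.2}
$$
The prediction from $(t,X,V-m)$ is called *critical*. It is nonnegative on $[t,t+\theta]$ and vanishes at $t+\hat\theta$. If $\hat\theta<\theta$, that zero is double.

**Lemma 3.1 (Evolution of the margin).** *Fix $b<T'$ and put $m_b(t)=m(t,b-t)$. Then $m_b$ is locally Lipschitz on $J\cap\{t<b\}$, and for a.e. $t$,*
$$
\dot m_b=\Bigl(\frac1{\hat\theta}+e\Bigr)m_b-\kappa V,\qquad|e|\le C_H.
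$$

*Proof.* Implicit differentiation gives $\partial_X\nu=\phi_1/\phi_2$. Along a prediction that vanishes at $s$, the follower speed equals $\nu(s;\cdot,\cdot)$ at all earlier times. Hence
$$
\partial_t\nu+(v_L-\nu)\partial_X\nu=\alpha(\mathcal V(X)-\nu).
$$
Using $\dot X=v_L-v$ and $\dot v=\alpha(\mathcal V(X)-v)+\kappa V$, we obtain
$$
\dot w_s=\Bigl(\frac{\phi_1}{\phi_2}-\alpha\Bigr)w_s-\kappa V.
\tag{3.3}
$$
The exceptional set of times does not depend on $s$.

Locally in $t$, the minimizing $s$ stays away from $t$. So $m_b$ is a minimum of uniformly Lipschitz functions. Let $t$ be a time at which $m_b$ is differentiable and (3.3) holds, and take $s=t+\hat\theta$. Then $w_s-m_b$ has a local minimum at $t$, so $\dot m_b=\dot w_s$. Lemma 2.1 completes the proof. ∎

### 3.2. The balance law

Let $\varrho\ge0$ be absolutely continuous on $[0,H]$. Define
$$
\Psi(\theta)=\int_0^\theta r\varrho(r)\,dr,\qquad
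W=\int_0^{T'-t}\theta\varrho(\theta)\,m^+\,d\theta,\qquad E=X+W,
$$
$$
R=\int_0^{T'-t}\theta\varrho(\theta)\Bigl(\frac1{\hat\theta}-\frac1\theta\Bigr)m^+\,d\theta\ \ge0 .
$$

**Proposition 3.2 (Balance law).** *Suppose that $t+\tau^+\le T'$ on $J$.*

*(a) $\tau^-=\tau^+$ at almost every $t$ with $\kappa V\ne0$.*

*(b) $E$ is locally absolutely continuous, and for a.e. $t$,*
$$
\dot E=V\bigl(1-\kappa\Psi(\tau^-)\bigr)-\varrho(0)X-\int_0^{T'-t}\theta\varrho'(\theta)\,m^+\,d\theta+R+eW,
\qquad|e|\le C_H.
\tag{3.4}
$$

*Proof.* (a) For each $b$ we have $\dot m_b=0$ a.e. on $\{m_b=0\}$. By Lemma 3.1, $\kappa V=0$ a.e. on that set. By Fubini, for a.e. $t$ with $\kappa V\neq0$ the set $\{b:m_b(t)=0\}$ is null. Now use (3.2).

(b) Put $\theta=b-t$ and $g_b(t)=\theta\varrho(\theta)m_b(t)^+$, so that $W(t)=\int_t^{T'}g_b(t)\,db$. Lemma 3.1 gives, for a.e. $t<b$,
$$
\dot g_b=-\theta\varrho'm_b^++\theta\varrho\Bigl(\frac1{\hat\theta}-\frac1\theta+e\Bigr)m_b^+-\theta\varrho\,\kappa V\,\mathbf 1_{\{m_b>0\}}.
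\tag{3.5}
$$
Since $m=X/\theta+O(1)$, we also have $g_b(t)\to\varrho(0)X(b)$ as $t\uparrow b\in J$.

Fix $[t_1,t_2]\subset J$. There $\theta m^+$ is bounded, by (3.1). If $\hat\theta<\theta$, solving (2.1) backward from the double zero gives $X\le C\hat\theta^2$. So $1/\hat\theta-1/\theta$ is bounded too, and the right side of (3.5) is integrable in $(t,b)$.

Integrate (3.5) over $t_1<t<\min\{t_2,b\}$ and then over $t_1<b<T'$. The left side becomes
$$
W(t_2)-W(t_1)+\varrho(0)\int_{t_1}^{t_2}X\,dt.
$$
By (3.2), the $b$-integral of the last term of (3.5) is $-\kappa V\Psi(\tau^-)$. Adding $\dot X=V$ gives (3.4). ∎

**Remark 3.3 (Interpretation).** Take $\varrho=\rho$, when this is absolutely continuous, and $T'=T_h$. Then $W=\int_{-\infty}^V dV'/k(\tau^-(t,X,V'))$, and the first term of (3.4) vanishes along the closed loop. The integral term equals $\int\lambda\psi'm^+$, so the part of $W$ at lead time $\theta$ decays at rate $\lambda(\theta)$. This rate is identically zero only for the inverse square. For that gain and straight-line predictions, $W$ is proportional to an area in the time–position plane: the part between the prediction and the leader's path that is visible from the current point. The term $R$ is the rate at which hidden area comes into view.

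## 4. Collision avoidance

**Proposition 4.1 (Exclusion of contact).** *Let $k_0=1/\psi_0$ satisfy Assumption 2.2 and $\mathcal I(k_0)=\infty$. Consider a solution as in Proposition 3.2 on $J=[t_0,t^*)$, with $t^*\le T'$. If*
$$
V\bigl(1-\kappa\,\psi_0(\tau^-)\bigr)\ge0\quad\text{a.e.},
\tag{4.1}
$$
*then there is no contact at $t^*$.*

*Proof.* In this proof $\rho,\lambda,\Omega$ refer to $\psi_0$. Suppose that $X(t^*-)=0$. Let $S$ bound $|V|$ and the relative speeds of all predictions issued along the solution.

*Step 1: a truncated weight.* For small $\delta$, let $\varrho_\delta$ be continuous, equal to $\rho$ on $[\delta,H]$, and affine on $[0,\delta]$, with
$$
\varrho_\delta(0)=6\psi_0(\delta)/\delta^2-2\rho(\delta).
$$
This value gives $\Psi=\psi_0$ on $[\delta,H]$. By Lemma 2.3 we have $p=2$. Hence $\rho(\delta)$ and $\varrho_\delta(0)$ are both asymptotic to $2\psi_0(\delta)/\delta^2$, and $\rho\le\theta^{-1/2}$ near $0$. Therefore $\varrho_\delta>0$ and
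$$
\varrho_\delta(0)+\int_0^\delta|\varrho_\delta'|\le C\,\Omega(\delta),\qquad\int_0^H\varrho_\delta\le C.
\tag{4.2}
$$
Here and below $C$ is independent of $\delta$. Let $E_\delta$ be the function $E$ for this weight.

*Step 2: decay is at most exponential.* Suppose that $X(t)\ge S\delta$. Then $T'-t\ge t^*-t\ge\delta$, and the prediction is positive on $[t,t+\delta)$. So $\tau^-\ge\delta$, and the first term of (3.4) is nonnegative by (4.1).

For $\theta\le\delta$, (3.1) gives $\theta m^+\le CX$. For $\theta\ge\delta$, Lemma 2.3 gives $\varrho_\delta'=\lambda\varrho_\delta\le C\,\Omega(\delta)\varrho_\delta$. Since $R\ge0$, (3.4) and (4.2) yield
$$
\dot E_\delta\ge-C\,\Omega(\delta)E_\delta\qquad\text{a.e. on }\{X\ge S\delta\}.
\tag{4.3}
$$

*Step 3: $E_\delta$ is small near contact.* If $V\le0$, then $\Xi(t+r)\le X+Cr^2$ for small $r$. Taking $r=\min\{\theta,\sqrt X\}$ in (3.1) gives $m^+\le C(X/\theta+\sqrt X)$. By (4.2),
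$$
E_\delta\le C\sqrt X\qquad\text{if }V\le0\text{ and }X\text{ is small}.
\tag{4.4}
$$

*Step 4: summation.* Take $x_0<X(t_0)$ small, and put $x_{j+1}=x_j^4$ and $\delta_j=x_j/S$. Let $s_j$ be the first time at which $X=x_j$. Then $V(s_j)\le0$, and $X\ge S\delta_{j+1}$ on $[s_j,s_{j+1}]$. By (4.3) and (4.4),
$$
x_j\le E_{\delta_{j+1}}(s_j)\le Cx_j^2\exp\bigl(C\,\Omega(\delta_{j+1})(s_{j+1}-s_j)\bigr).
$$
Since $\log(\delta_{j+1}/\delta_{j+2})=12\log(1/x_j)$, Lemma 2.3 gives
$$
s_{j+1}-s_j\ge c\,\frac{\log(1/x_j)}{\Omega(\delta_{j+1})}\ge c'\int_{\delta_{j+2}}^{\delta_{j+1}}\frac{d\theta}{\theta\,\Omega(\theta)} .
$$
The sum over $j$ diverges, which contradicts $s_j<t^*$. ∎

The next statement has no restriction on the horizon.

**Proposition 4.2 (Contact requires oscillation).** *Suppose that $\int_0\theta k(\theta)\,d\theta=\infty$ and that a solution of (2.3) has a contact at $t^*$. Then in every left neighborhood of $t^*$ the forcing takes both signs on sets of positive measure.*

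*Proof.* Suppose that $f\le0$ a.e., or $f\ge0$ a.e., on a left neighborhood of $t^*$. All times below lie in it.

*Step 1: $V\le0$ near $t^*$.* If $f\le0$, then $V^+$ is nonincreasing by (2.6). It vanishes at some time because $X\to0$, and it then stays zero.

If $f\ge0$, then $\dot V\ge-\alpha X$ a.e. on $\{V<0\}$. Suppose that $V(t_1)\ge0$ with $\alpha(t^*-t_1)^2<2$. Let $t_2$ maximize $X$ on $[t_1,t^*)$. Then $V(t_2)\ge0$, so $V(t)\ge-\alpha X(t_2)(t-t_2)$ for $t\ge t_2$. Integration gives $X(t^*-)>0$, a contradiction.

Thus $V\le0$ on some interval $[t_0,t^*)$ of length less than $1$.

*Step 2: every prediction hits before $t^*$.* Let $\Xi$ be the prediction issued at $t\in[t_0,t^*)$. The difference $D=X-\Xi$ has zero data at $t$ and solves
$$
D''+\alpha D'+\alpha cD=-\kappa V\ge0,
$$
with $c$ continuous and $0<c\le1$. The right side is not a.e. zero, because $X\to0$. The Green function is positive by Lemma 2.1, so Fatou's lemma gives $D(t^*-)>0$. Hence $\Xi(t^*)<0$ and $t+\tau^+\le t^*$.

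*Step 3: conclusion.* Take $T'=t^*$. By (2.7) and Proposition 3.2(a), $\kappa=k(\tau^-)$ a.e. on $\{V\ne0\}$. In case (I), (4.1) holds with $\psi_0=\psi$, and $\mathcal I(k)=\infty$. In case (II), it holds with $\psi_0=C\theta^2\ge\psi$, because $V\le0$. In both cases Proposition 4.1 excludes the contact. ∎

## 5. Finite-time contact

Fix $T\in(0,T_h)$. We say that $F\in C^\infty[0,T_h]$ *forces contact* if the following holds for every $A>0$. Under the forcing $f=AF$, every non-extendable solution of (2.3) with
$$
0<X(0)\le A,\qquad|V(0)|\le A
\tag{5.1}
$$
has a contact no later than $T$.

### 5.1. Steady braking

**Proposition 5.1.** *If $\int_0\theta k(\theta)\,d\theta<\infty$, then $F\equiv-B$ forces contact for all large $B$.*

*Proof.* Divide $X$, $V$ and $\Xi$ by $AB$. The hitting times are unchanged, the forcing becomes $-1$, and the initial data are at most $1/B$ in size. The rescaled function $\mathcal V$ still satisfies $0\le\mathcal V(x)\le x$ for $x\ge0$.

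Suppose that a solution exists on $[0,T]$. We have $\dot V\le-1$ a.e. on $\{V>0\}$. So from some time $t_1\le1/B$ onward, $V\le0$ and $X\le2/B\le1$.

Suppose that $-\sqrt X\le V\le0$. Until its first zero, the prediction is nonincreasing and satisfies $\Xi''\ge-1-\alpha$. Hence $\tau^-\ge c\sqrt X$ with $c=c(\alpha)>0$, provided $c\sqrt{2/B}\le T_h-T$. At such times $\kappa\le k(c\sqrt X)$.

By hypothesis, $G(x)=\int_0^xk(c\sqrt r)\,dr$ is finite. Put
$$
\Phi=(V+\sqrt X)^++\sqrt X+\alpha X+G(X)\ \ge0 .
$$
At a.e. $t\ge t_1$ with $V+\sqrt X>0$,
$$
\dot\Phi=-1-\alpha\mathcal V(X)+\bigl(k(c\sqrt X)-\kappa\bigr)V+V/\sqrt X\le-1.
$$
At almost every other $t\ge t_1$ we have $\dot\Phi\le V/(2\sqrt X)\le-\frac12$. Thus $T\le t_1+2\Phi(t_1)$. The right side tends to $0$ as $B\to\infty$, uniformly in the data, which is a contradiction. ∎

### 5.2. A vibrating leader

**Proposition 5.2.** *If $k$ is of type (II) and $\mathcal I(k)<\infty$, then some $F$ forces contact.*

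The leader brakes and at the same time vibrates, with an amplitude comparable to the gap. During part of each period the follower falls back, so its prediction survives much longer than one period. This keeps the average of $W$ comparable to $X$, and the integral term of (3.4) then reduces $E$ at a rate of order $\lambda$. The main point is to show that $R$ cannot compensate.

#### Construction

Fix a smooth $1$-periodic function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le1$. We require that $\chi$ vanish near the integers, and that $\chi'\le-\frac12$ on an interval of length $\frac14$. Set
$$
C_\chi=\|\chi''\|_\infty+1,\qquad K=20C_\chi,\qquad c_1=\frac{600^{-p}}{32K},\qquad M=\frac{100}{c_1}.
$$
Note that $p\ge2$ in case (II).

For large $j$, define $\vartheta_j$ by $\psi(\vartheta_j)=2^{-j}$. By (2.5), $\vartheta_{j+1}/\vartheta_j\to2^{-1/p}$. Since $\lambda$ is monotone and $\int_0d\theta/(\theta\lambda)<\infty$, the series $\sum1/\lambda(\vartheta_j)$ converges. Choose positive integers $N_j\to\infty$ with $\sum N_j/\lambda(\vartheta_j)<\infty$.

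Let $\theta_0\ge\theta_1\ge\cdots$ list each $\vartheta_j$ with $j\ge j_0$ exactly $N_j$ times. The index $j_0$ will be large. Below, $o(1)$ denotes a quantity that tends to zero as $j_0\to\infty$, uniformly in $n$, in $A$ and in the solution. Put
$$
A_n=2^{-n}A,\quad\Delta_n=K\psi(\theta_n),\quad U_n=\frac{A_n}{\Delta_n},\quad
\epsilon_n=\frac{30U_n}{\theta_n},\quad\lambda_n=\lambda(\theta_n).
$$
The ratios $\theta_{n+1}/\theta_n$, $\Delta_{n+1}/\Delta_n$ and $U_{n+1}/U_n$ lie in $[\frac12,1]$, and $\epsilon_{n+1}/\epsilon_n\in[\frac12,2]$. Moreover
$$
\Delta_n=o(\theta_n),\qquad\theta_n\lambda_n\le p,\qquad\log(1/\Delta_n)=o(\lambda_n).
\tag{5.2}
$$
The first two relations follow from $\psi\le C\theta^2$ and Assumption 2.2. The third follows from (2.5) and
$$
\frac{\log(1/\theta)}{2\lambda(\theta)}\le\int_\theta^{\sqrt\theta}\frac{dr}{r\lambda(r)}\longrightarrow0 .
$$

Choose an integer multiple $L_n$ of $\Delta_n$ in $[M/\lambda_n,\,2M/\lambda_n]$. By (5.2) this is possible, and $L_{n+1}\ge\theta_n$. Let $t_0=0$ and $t_{n+1}=t_n+L_n$, and call $[t_n,t_{n+1}]$ *phase $n$*. The limit $t_\infty=\sum L_n$ is $o(1)$, so we may assume $t_\infty<\min\{T,1\}$.

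Fix a smooth nondecreasing $\eta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. In phase $n$, set
$$
y(t)=A_n\chi\Bigl(\frac{t-t_n}{\Delta_n}\Bigr),\qquad
\epsilon(t)=\epsilon_n+(\epsilon_{n+1}-\epsilon_n)\,\eta\Bigl(\frac{t-t_n}{L_n}\Bigr).
$$
Define
$$
f=\ddot y+\alpha\dot y-\epsilon\ \text{ on }[0,t_\infty),\qquad f=0\ \text{ on }[t_\infty,T_h].
\tag{5.3}
$$
In phase $n$, the $i$-th derivative of $f$ is $O(A_n\Delta_n^{-i-2})$. Because $N_j\to\infty$, we have $\log(1/\Delta_n)/n\to0$ as $n\to\infty$. So all derivatives tend to zero at $t_\infty$, and $f$ is smooth. Also $f=AF$ with $F$ independent of $A$.

#### Estimates within one phase

We apply Section 3 with $T'=\min\{T_h,1\}$ and $\varrho=\rho$. Along a solution, put
$$
z=X-y,\qquad h=V-\dot y .
$$
The next two lemmas concern times $t$ in phase $n$ at which
$$
X\le11A_n,\qquad|V|\le U_n/4 .
\tag{5.4}
$$
The interval $[t,t+\theta_n]$ lies in phases $n$ and $n+1$. On it we have $0\le y\le A_n$, $|\dot y|\le U_n$ and $\epsilon_n/4\le\epsilon\le4\epsilon_n$.

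**Lemma 5.3 (Size of $\tau$ and $W$).** *Under (5.4), for large $j_0$:*

*(a) $\tau^+\le\theta_n$, and $m^+=0$ for $\theta\ge\theta_n$;*

*(b) $m^+\le24A_n/\theta+4U_n$, and $W\le A_n$;*

*(c) if $z\ge0$ and $\dot y(t)\le-U_n/2$, then $W\ge c_1A_n$.*

*Proof.* Write the prediction as $\Xi=y+Z$. By (5.3),
$$
Z''+\alpha Z'=-\epsilon-\alpha\mathcal V(y+Z),\qquad Z(t)=z,\quad Z'(t)=h.
\tag{5.5}
$$
Here $|z|\le11A_n$ and $|h|\le2U_n$. Gronwall's inequality and $|\mathcal V(x)|\le|x|$ give $|Z|+|Z'|\le CU_n=o(\epsilon_n)$ on $[t,t+\theta_n]$. Hence $-5\epsilon_n\le Z''\le-\epsilon_n/5$ there, and
$$
z+hr-75U_n\frac{r^2}{\theta_n}\ \le\ Z(t+r)\ \le\ z+hr-3U_n\frac{r^2}{\theta_n},\qquad0\le r\le\theta_n.
\tag{5.6}
$$
For these $r$, the factor $\bar\phi_2$ in (3.1) lies in $[r/2,2r]$.

(a) By (5.6), $\Xi(t+\theta_n)\le12A_n-U_n\theta_n$. This is negative because $A_n=U_n\Delta_n=o(U_n\theta_n)$.

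(b) For $\theta\le\theta_n$ we have $m^+\le2\,\Xi(t+\theta)^+/\theta$, and (5.6) gives the first bound. Consequently
$$
W\le24A_n\int_0^{\theta_n}\rho+4U_n\psi(\theta_n)=\bigl(o(1)+4/K\bigr)A_n\le A_n .
$$

(c) Here $h\ge U_n/4$. By (5.6), $\Xi(t+r)\ge U_nr/8$ for $r\le\theta_n/600$. So $m\ge U_n/16$ for $\theta\le\theta_n/600$. By (2.5),
$$
W\ge\tfrac1{16}U_n\psi(\theta_n/600)\ge c_1A_n .\qquad∎
$$

**Lemma 5.4 (The term $R$ is negligible).** *Under (5.4), if $z\ge2A_n$, then $R=o(\lambda_nA_n)$.*

*Proof.* Only values $\theta\le\theta_n$ with $\hat\theta<\theta$ contribute. Write the corresponding critical prediction as $y+\hat Z$. It is nonnegative on $[t,t+\theta]$, and $\hat Z$ solves the differential equation in (5.5). Hence $e^{\alpha s}\hat Z'(s)$ is decreasing on that interval.

We have $\hat Z(t)=z$ and $\hat Z(t+\hat\theta)=-y(t+\hat\theta)\le0$. So $\hat Z'\le-z/\hat\theta$ at some time before $t+\hat\theta$. Since $e^{-\alpha\theta_n}\ge\frac12$, it follows that
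$$
\hat Z'\le-\frac z{2\hat\theta}\qquad\text{on }[t+\hat\theta,\,t+\theta].
\tag{5.7}
$$
This has two consequences.

First, at the double zero we have $\hat Z'=-\dot y\ge-U_n$. Hence $\hat\theta\ge z/(2U_n)\ge\Delta_n$.

Second, $\hat Z<0$ on $(t+\hat\theta,t+\theta]$, so $y>0$ there. As $y$ vanishes in every period, $\theta-\hat\theta\le\Delta_n$.

Thus $1/\hat\theta-1/\theta$ vanishes for $\theta\le\Delta_n$, and is at most $2\Delta_n/\theta^2$ for $\Delta_n\le\theta\le\theta_n$. On the latter range $m^+\le28U_n$, by Lemma 5.3(b). Therefore
$$
R\le56A_n\int_{\Delta_n}^{\theta_n}\frac{\rho(\theta)}\theta\,d\theta\le CA_n\log(1/\Delta_n),
$$
and (5.2) gives the claim. ∎

#### Proof of Proposition 5.2

We show by induction that, as long as the solution exists,
$$
E(t_n)\le10A_n,\qquad|V(t_n)|\le U_n/5,
\tag{5.8}
$$
and that (5.4) holds throughout phase $n$. For $n=0$, (5.8) follows from (5.1) and Lemma 5.3(b).

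Assume (5.8). Let $J$ be the maximal initial interval of phase $n$ on which the solution exists and (5.4) holds. On $J$ we have $t+\tau^+\le t_{n+2}<T'$, so Proposition 3.2 applies.

*Step 1: the relative velocity.* By (2.7) and Lemma 5.3(a), $\kappa\ge k(\theta_n)=K/\Delta_n$. By (5.2) and (5.3), $|f-\alpha\mathcal V(X)|\le C_\chi U_n/\Delta_n$. Hence
$$
\frac d{dt}|V|\le-\frac{C_\chi U_n}{\Delta_n}\qquad\text{a.e. on }J\cap\{|V|\ge U_n/10\}.
$$
So $|V|\le U_n/5$ on $J$. After the first period, $|V|\le U_n/10\le U_{n+1}/5$.

*Step 2: the drift of $E$.* Let $[t',t'']\subset J$ be an interval on which $E\ge4A_n$. There $z=E-W-y\ge2A_n$.

In (3.4), the first term vanishes by (2.7) and Proposition 3.2(a). The integral equals $\int\lambda\psi'm^+\,d\theta$. It is at least $\lambda_nW$, because $m^+$ vanishes for $\theta\ge\theta_n$ and $\lambda\ge\lambda_n$ on $(0,\theta_n]$. Lemmas 5.3(b) and 5.4 therefore give
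$$
\dot E\le-\lambda_nW+o(\lambda_nA_n).
$$
By Lemma 5.3(c), $W\ge c_1A_n$ on a subset of $[t',t'']$ of measure at least $(t''-t'-\Delta_n)/4$. Since $\lambda_n\Delta_n=o(1)$, for large $j_0$ we obtain
$$
E(t'')\le E(t')+\frac{A_n}2-\frac{c_1}8\lambda_nA_n(t''-t').
\tag{5.9}
$$

*Step 3: closing the induction.* Let $t\in J$ with $E(t)>4A_n$. Apply (5.9) from the last earlier time at which $E=4A_n$, or from $t_n$ if there is none. This shows that $X\le E\le10.5A_n$ on $J$. Together with Step 1, both inequalities in (5.4) hold with a fixed margin. So $J$ is the whole phase, unless the solution ends in a contact.

Suppose that $J$ is the whole phase. If $E\ge4A_n$ throughout, then (5.9) and $\lambda_nL_n\ge M$ give $E(t_{n+1})\le(10.5-12.5)A_n<0$, which is impossible. So $E\le4A_n$ at some time in the phase. By (5.9), $E(t_{n+1})\le4.5A_n\le10A_{n+1}$. With Step 1, this is (5.8) for $n+1$.

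Thus either a contact occurs before $t_\infty$, or $X\le11A_n$ in every phase $n$. In the second case $X(t_\infty-)=0$. ∎

## 6. Main theorem

**Theorem 6.1 (Classification of TTC gains).** *Let $k$ satisfy Assumption 2.2.*

*(a) Suppose that $\mathcal I(k)=\infty$ and $T_h\le H_\alpha$. Then for every admissible leader, every non-extendable Filippov solution with physical initial data exists up to $T_h$, and $\inf X>0$.*

*(b) Suppose that $\mathcal I(k)<\infty$, and let $0<T<T_h$ be arbitrary. There are an admissible leader $v_L\in C^\infty[0,T_h]$ and $A>0$ with the following property. All states with $0<X(0)\le A$ and $|V(0)|\le A$ are physical, and every non-extendable Filippov solution from them has a contact no later than $T$.*

*(c) Let $T_h$ be arbitrary. Contact is excluded for all admissible piecewise analytic leaders and all physical initial data if and only if $\int_0\theta k(\theta)\,d\theta=\infty$.*

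In (c), *piecewise analytic* means that $[0,T_h]$ is a finite union of closed intervals, on each of which $v_L$ is analytic up to the endpoints.

*Proof.* (a) Suppose that there is a contact at $t^*$. Choose $t_0\in(0,t^*)$ in the interval of existence and take $T'=T_h$, so that $T'-t_0<H_\alpha$. By (2.7) and Proposition 3.2(a), (4.1) holds with equality for $\psi_0=\psi$. This contradicts Proposition 4.1. Lemma 2.4 then gives existence up to $T_h$.

(b) By Lemma 2.3, either Proposition 5.1 or Proposition 5.2 provides a function $F$ that forces contact. The leader
$$
v_L(t)=\tfrac12v_{\max}e^{-\alpha t}+A\int_0^te^{-\alpha(t-r)}F(r)\,dr
\tag{6.1}
$$
has forcing $AF$. For small $A$ it is admissible, and the states (5.1) are physical.

(c) A piecewise analytic forcing does not change sign on a sufficiently small left neighborhood of any time. If the integral diverges, Proposition 4.2 therefore excludes contact. If it converges, use Proposition 5.1 and (6.1) with constant $F$, which gives an analytic leader. ∎

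**Corollary 6.2 (Rigidity of the inverse square).** *Let $\beta>0$ and $T_h\le H_\alpha$. For gains satisfying Assumption 2.2 and having the stated form near $0$, contact is excluded exactly in the ranges below. The last column is valid for every $T_h$.*

| Gain near $\tau=0$ | All admissible leaders | Piecewise analytic admissible leaders |
|---|---|---|
| $\beta\tau^{-p}$, $p>0$ | $p=2$ | $p\ge2$ |
| $\beta\tau^{-2}\log^{-a}(1/\tau)$, $a\in\mathbb R$ | $0\le a\le1$ | $a\le1$ |
| $\beta/(\tau^2+\tau^q)$, $q>2$ | $q\ge3$ | all $q>2$ |

*The middle column is unchanged if only $C^\infty$ leaders are allowed.*

*Proof.* In the three rows, respectively,
$$
\lambda=\frac{p-2}\theta,\qquad\lambda\sim\frac{-a}{\theta\log(1/\theta)}\ \ (a\ne0),\qquad\lambda\sim\frac{q(q-2)}2\,\theta^{q-3}.
$$
Insert these in (1.1) and apply Theorem 6.1. ∎

**Corollary 6.3 (Platoons).** *Under the hypotheses of Theorem 6.1(a), consider $N$ followers with physical initial data behind an admissible leader. Suppose that each applies (2.3), with the trajectory of its predecessor as prescribed leader. Then solutions can be constructed successively on $[0,T_h)$, and for every such solution all gaps are positive on $[0,T_h)$.*

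*Proof.* Argue by induction. By Lemma 2.4, the predecessor's speed lies in $[0,v_{\max}]$ and is locally Lipschitz on $[0,T_h)$. In the proof of Theorem 6.1(a), once speeds are bounded, the leader's acceleration enters in three places:

- the null curve in Lemma 2.4;
- the lower bound for $\hat\theta$ in Proposition 3.2;
- Step 3 of Proposition 4.1.

To exclude a contact at $t^*<T_h$, a local bound suffices in each. ∎

**Remark 6.4 (Braking-only feedback).** Let $k$ be of type (II) and $T_h\le H_\alpha$. If the feedback is switched off while $V>0$, contact is again excluded. Indeed, Proposition 3.2(a) shows that (4.1) then holds with $\psi_0=C\theta^2\ge\psi$. The failure for $p>2$ therefore depends on the pull that the gain exerts while the gap is opening.

**Remark 6.5 (What is not proved).**

1. For $T_h>H_\alpha$ we do not claim that $\mathcal I(k)=\infty$ excludes contact behind every leader. Only Proposition 4.2 is available in that range.
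2. The leaders of Proposition 5.2 are smooth, but they oscillate with unbounded frequency. We make no claim that contact persists under perturbations of the leader.
3. That proposition asserts a vanishing gap, not an impact. A solution that survives until $t_\infty$ arrives with $V\to0$, by (5.4).
4. Uniqueness is neither used nor proved. All statements hold for every Filippov solution.

## 7. Conclusions

For regular TTC gains and horizons at most $H_\alpha$, the integral $\mathcal I(k)$ decides whether the gap stays positive. It detects two ways of failing. The term $\psi/\theta^2$ measures the loss of gap under steady braking, and the term $\lambda^+$ measures the loss under vibration. The first rules out powers below $2$ and the second rules out powers above $2$.

For the gain $\beta/\tau^2$, this answers the zero-speed question of [1] when $T_h\le H_\alpha$, and at every horizon when the leader is piecewise analytic. Both conditions hold in the learning experiments of [1].

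The criterion is not determined by the leading asymptotics of the gain, as the example $1/(\tau^2+\tau^{5/2})$ shows. That law is the inverse-square law applied to the surrogate $\tau\sqrt{1+\sqrt\tau}$. An approximate collision time can therefore lose gap positivity even when its relative error tends to zero with $\tau$.
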